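# Metric Subregularity for Composition Classes of Mappings between Banach Spaces

Claude

*Autonomous unpublished manuscript*

Zheng, Sun and Tang proved that if a piecewise linear mapping between Banach spaces is metrically subregular at one point, then it has an error bound within any bounded distance of each of its nonempty fibers. We ask how far the family of piecewise linear mappings can be enlarged without losing this property, among classes of continuous mappings closed under sums and compositions. We show that each member of such a class is a continuous linear operator plus a finite dimensional Lipschitz term, and is approximated within $\varepsilon$ on the unit ball by a piecewise linear mapping with $\varepsilon^{-o(1)}$ pieces. We prove a matching lower bound: for every rate of the form $\varepsilon^{-o(1)}$, some such class contains a function that needs at least this many pieces for all small $\varepsilon$. There is no largest such class, and the piecewise linear mappings are exactly the mappings that can be adjoined to all of them.

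Keywords: Piecewise linear mapping, metric subregularity, error bound, composition class.

2020 Mathematics Subject Classification: 49J53, 90C31, 41A46.

## 1. Introduction

Two features make piecewise linear mappings convenient in optimization. They satisfy error bounds without any constraint qualification, and they are stable under sums and compositions, so a model assembled from piecewise linear parts needs no new analysis. It is natural to ask whether a larger family has both features, and how large it can be.

Let $G:X\to Y$ be a mapping between Banach spaces and consider the inequality
$$d(x,G^{-1}(y))\le\kappa\|G(x)-y\|.\tag{1}$$
One says that $G$ is *metrically subregular* at $\bar x$ if (1) holds with $y=G(\bar x)$ and some $\kappa$ for all $x$ near $\bar x$. It is *globally metrically subregular* at $y\in G(X)$ if (1) holds with some $\kappa$ for all $x\in X$. The mapping $G$ is *piecewise linear with $n$ pieces* if $X$ is covered by $n$ convex polyhedra (finite intersections of closed half-spaces), on each of which $G$ agrees with a continuous affine mapping.

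In finite dimensions, Robinson's theorem [10], which builds on Hoffman's error bound [8], makes such a mapping metrically subregular everywhere. For nonlocal bounds see [1, 12]. In arbitrary Banach spaces, Zheng, Sun and Tang [13, Theorem 3.3] proved that the following are equivalent for a piecewise linear $G$.

(i) $G$ has the L-closed range property (recalled in Section 2).

(ii) For all $y\in G(X)$ and $r>0$, (1) holds on $G^{-1}(y)+rB_X$ with some $\kappa$.

(iii) For all $y\in G(X)$ and $r>0$, (1) holds on $rB_X$ with some $\kappa$.

(iv) $G$ is metrically subregular at some point.

Here $B_X$ is the closed unit ball. They also proved [13, Theorem 3.4] that a piecewise linear $G$ is globally metrically subregular at $y\in G(X)$ if and only if it is *coercive at $y$*, meaning that $d(\cdot,G^{-1}(y))$ is bounded on each set $\{x:\|G(x)-y\|\le M\}$.

This paper studies how far these theorems extend. A *composition class* $\mathcal C$ assigns to each pair of Banach spaces a set $\mathcal C(X,Y)$ of continuous mappings, contains all piecewise linear mappings, and is closed under sums and compositions. We call $\mathcal C$ *admissible* if (iv) implies (ii) for each of its members. By [13], the piecewise linear mappings form an admissible class. Let $\nu(G,\varepsilon)$ be the least number of pieces of a piecewise linear mapping that is within $\varepsilon$ of $G$ on $B_X$. We prove the following.

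(A) Each member $G$ of an admissible class is a continuous linear operator plus a finite dimensional Lipschitz term. It is locally affine on a dense open set, with only finitely many linear parts there. Properties (i)–(iv) are equivalent for $G$, and $\nu(G,\varepsilon)=\varepsilon^{-o(1)}$ (Theorems 3.1 and 3.2).

(B) For every rate $\psi(\varepsilon)=\varepsilon^{-o(1)}$, some admissible class contains a function $\sigma:\mathbb R\to\mathbb R$ with $\nu(\sigma,\varepsilon)\ge\psi(\varepsilon)$ for all small $\varepsilon$. Both theorems quoted from [13] hold throughout this class (Theorem 3.3).

(C) A mapping is piecewise linear if and only if every admissible class extends to an admissible class containing it. There is no largest admissible class (Theorem 3.5 and Corollary 3.6).

For example, the distance to $\{2^{-n}:n\in\mathbb N\}$ lies in an admissible class, and so does the distance to $\{3^{-n}:n\in\mathbb N\}$, but no admissible class contains both.

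The results of [1, 10, 12, 13] concern finitely many pieces. The closest analogues of (A)–(C) known to us come from model theory, where the hypothesis is tameness of definable sets rather than an error bound. The real field remains tame after adjoining the powers of two [2] or a sufficiently fast sequence [4], but not after adjoining the powers of both two and three [5]. Tameness forces certain nowhere dense sets to have metric dimension zero [3, 6], and in suitable structures without a field it forces continuous functions to be generically locally affine [7]. Our examples use scales of the same kind. The device of bounding a dimension by projecting Cartesian powers, used in Lemma 2.4, appears in [3], where it is partly credited to Falconer. No model theory is used below.

## 2. Preliminaries

All spaces are real, products carry the maximum norm, $B(x,r)$ is an open ball, and $d(x,\emptyset)=+\infty$. We use three known facts.

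**Lemma 2.1.** (a) ([14]; see [13, Lemma 2.3]) *If $G:X\to Y$ is piecewise linear, then $X=X_1\oplus X_2$ with $X_1$ closed and $\dim X_2<\infty$, and $G(x_1+x_2)=\hat Tx_1+\hat g(x_2)$. Here $\hat T\in\mathcal L(X_1,Y)$, and $\hat g$ is piecewise linear with values in a finite dimensional subspace.*

(b) ([9]) *A piecewise linear function $\mathbb R^n\to\mathbb R$ is a finite maximum of finite minima of affine functions.*

(c) ([11]) *If $\varphi:\mathbb R\to\mathbb R$ is Lipschitz and $\varphi(J)$ is Lebesgue null, then $\varphi'=0$ almost everywhere on $J$.*

We say that $G:X\to Y$ is of *finite type* if it is Lipschitz and there are $T\in\mathcal L(X,Y)$, a closed subspace $X_0\subset X$ of finite codimension and a finite dimensional subspace $Y_0\subset Y$ such that
$$(G-T)(X)\subset Y_0\quad\text{and}\quad G(x+u)=G(x)+Tu\quad\forall (x,u)\in X\times X_0.\tag{2}$$
Such a $G$ has the *L-closed range property* if $T(X)$ is closed, or equivalently if $T(X_0)$ is closed (cf. [13, Remark 3.2]). Two choices of $T$ agree on a closed subspace of finite codimension, so the choice does not matter. For piecewise linear $G$ this is the closedness of $\hat T(X_1)$, which is the definition in [13].

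**Lemma 2.2.** *If $\mathcal C$ is admissible, then for each $f\in\mathcal C(X,\mathbb R)$ there is $\kappa>0$ such that*
$$\min\{1,d(x,f^{-1}(0))\}\le\kappa|f(x)|\quad\forall x\in X.\tag{3}$$
*In particular,*
$$f\equiv v\ne0\text{ on a ball of radius }\rho\le1\quad\Longrightarrow\quad|v|\ge\rho/\kappa.\tag{4}$$

**Proof.** The function $H(x,t)=\min\{\max\{t,0\},|f(x)|\}$ belongs to $\mathcal C$. It vanishes near $(0,-1)$, so it satisfies (iv) and hence (ii). The point $(x,1)$ lies in $H^{-1}(0)+B_{X\times\mathbb R}$, its distance to $H^{-1}(0)$ is the left side of (3), and $H(x,1)\le|f(x)|$. This gives (3). Applying (3) at the center of the ball gives (4). □

**Lemma 2.3.** *Let $\mathcal C$ be a composition class whose real-valued members all satisfy (3), and let $G\in\mathcal C(X,Y)$ be of finite type.*

(a) *Properties (i)–(iv) are equivalent.*

(b) *Suppose also that each real-valued member of $\mathcal C$ differs from a piecewise linear function by a bounded function. Then $G$ is globally metrically subregular at $y\in G(X)$ if and only if it is coercive at $y$.*

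**Proof.** (a) Assume (i) and fix $y\in G(X)$. The closed subspace $T(X_0)$ has finite codimension in $T(X)+Y_0$. Choose $y_1^*,\dots,y_m^*\in Y^*$ whose common kernel in $T(X)+Y_0$ is $T(X_0)$, and put
$$f(x)=\sum_{i=1}^m|\langle y_i^*,G(x)-y\rangle|,\qquad Z=f^{-1}(0).$$
Then $f\in\mathcal C$, $G^{-1}(y)\subset Z$ and $f(x)\le C_1\|G(x)-y\|$.

If $x'\in Z$, then $G(x')-y\in T(X_0)$. The open mapping theorem gives $u\in X_0$ with $G(x'+u)=y$ and $\|u\|\le C_2\|G(x')-y\|$. As $G$ is Lipschitz, we obtain
$$d(x,G^{-1}(y))\le C_3\big(\|G(x)-y\|+d(x,Z)\big)\quad\forall x\in X.\tag{5}$$
On $G^{-1}(y)+rB_X$ we have $d(x,Z)\le r$, so (3) gives $d(x,Z)\le\max\{1,r\}\kappa f(x)$. Thus (ii) follows from (5). Clearly (ii)⇒(iii)⇒(iv).

Now assume that $G$ is metrically subregular at $x_0$, or that it is coercive at $y=G(x_0)$. Put $N=T^{-1}(Y_0)$. By (2), $G^{-1}(y)\subset x_0+N$, and $G(x_0+u)-y=Tu$ for $u\in X_0$. By homogeneity, either assumption yields
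$$d(u,N)\le C_4\|Tu\|\quad\forall u\in X_0.$$
The image of $N$ in $X/\ker T$ is finite dimensional, so it has a closed complement. Intersecting this complement with the image of $X_0$ gives a closed subspace of finite codimension on which the operator induced by $T$ is bounded below. Hence $T(X)$ is closed and (i) holds.

(b) Necessity is clear. Let $G$ be coercive at $y$. We have just seen that (i) holds, so we may use $f$ and $Z$ as above. By the equivalence of norms on $(T(X)+Y_0)/T(X_0)$, for each $x$ there is $u\in X_0$ with $\|G(x+u)-y\|\le C_5f(x)+1$. Moreover,
$$d(x,Z)=d(x+u,Z)\le d(x+u,G^{-1}(y)).$$
So $f$ is coercive at $0$.

Take a piecewise linear $f_0$ with $|f-f_0|\le M$, and put $h=\max\{f_0-M,0\}$. Then $f-2M\le h\le f$. Hence $Z\subset h^{-1}(0)$, $h$ is coercive at $0$, and $R=\sup\{d(x,Z):h(x)=0\}$ is finite. Applying [13, Theorem 3.4] to $h$ gives $d(x,Z)\le R+\kappa'f(x)$ for all $x$. By (3), either $d(x,Z)\le\kappa f(x)$ or $1\le\kappa f(x)$. In both cases $d(x,Z)\le(\kappa+R\kappa+\kappa')f(x)$, and (5) completes the proof. □

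Call a subset $E$ of a finite dimensional space *thin* if it has Assouad dimension zero. This means that for each $\alpha>0$ there is $C$ such that, whenever $0<r\le R$, every subset of $E$ of diameter at most $R$ is covered by $C(R/r)^\alpha$ balls of radius $r$. Subsets, closures, finite unions and finite products of thin sets are thin, and thin subsets of $\mathbb R$ are Lebesgue null. For $f:X\to\mathbb R$ put
$$V(f)=\{v\in\mathbb R: f\equiv v\text{ on some open ball}\}.$$

**Lemma 2.4.** *If $\mathcal C$ is admissible and $f\in\mathcal C(X,\mathbb R)$, then $V(f)$ is thin.*

**Proof.** Fix $k\in\mathbb N$. For $\lambda\in\mathbb R^k$, the function $\sum_{i=1}^k\lambda_i(f(x_i)-f(x_i'))$ on $X^{2k}$ belongs to $\mathcal C$. For $v,v'\in V(f)^k$, it equals $\lambda\cdot(v-v')$ on a ball whose radius $\rho(v,v')\in(0,1]$ does not depend on $\lambda$. By (4), the closed sets
$$\Lambda_N=\big\{\lambda:\ |\lambda\cdot(v-v')|\notin(0,\rho(v,v')/N)\ \ \forall v,v'\in V(f)^k\big\},\qquad N\in\mathbb N,$$
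cover $\mathbb R^k$. By Baire's theorem, one of them contains a ball $B(\lambda^0,\delta)$.

For $v\ne v'$, the image of this ball under $\lambda\mapsto\lambda\cdot(v-v')$ is an open interval that omits all sufficiently small nonzero numbers. So it omits $0$, which means that
$$|\lambda^0\cdot(v-v')|\ge\delta\|v-v'\|_1.$$
If $S\subset V(f)$ is $r$-separated and has diameter at most $R$, then $\lambda^0$ maps $S^k$ injectively onto a $\delta r$-separated set of diameter at most $\|\lambda^0\|_1R$. Thus $|S|^k\le1+\|\lambda^0\|_1R/(\delta r)$. Since $k$ is arbitrary, $V(f)$ is thin. □

We next give a way to construct admissible classes. A *separated family* consists of sets $Q(r)\subset\mathbb R$, $0<r\le1$, such that $\{0,1\}\subset Q(r)\subset Q(r')$ for $r'\le r$ and the following holds.

(S) If $\lambda_1,\dots,\lambda_k\in\mathbb R$, $q_{ij}\in Q(r_j)$ and $\sum_{i=1}^k\lambda_iq_{ij}=o(r_j)$ as $j\to\infty$, then this sum is $0$ for all large $j$.

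A Lipschitz function $\sigma:\mathbb R\to\mathbb R$ is *adapted* to $Q$ if, for all sequences $z_j\in\mathbb R$ and $0<\varepsilon_j\to0$, one can pass to a subsequence and find $r_j\in(0,1]$ with $\varepsilon_j=o(r_j)$ such that one of the following holds.

(A1) $\sigma(t)=at+e_j$ for $|t-z_j|\le r_j$, where $a$ is fixed and $e_j\in Q(r_j)$.

(A2) There are $s_j$ with $|s_j-z_j|=O(\varepsilon_j)$ and $s_j,\sigma(s_j)\in Q(r_j)$.

The absolute value is adapted to every separated family. Indeed, if $|z_j|/\varepsilon_j\to\infty$, use (A1) with $r_j=\min\{1,|z_j|\}$. If this quotient is bounded, use (A2) with $s_j=0$ and $r_j=1$.

Let $\mathcal C_\sigma$ denote the smallest composition class containing $\sigma$.

**Lemma 2.5.** *If $\sigma$ is adapted to a separated family, then $\mathcal C_\sigma$ is admissible, its members are of finite type, and (i)–(iv) are equivalent for each of them. If $\sigma$ is also bounded, then a member $G$ is globally metrically subregular at $y\in G(X)$ if and only if it is coercive at $y$.*

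**Proof.** Consider the mappings $G(x)=Tx+b+\sum_{i=1}^kv_iy_i$, where $T\in\mathcal L(X,Y)$, $b,y_i\in Y$, and the $v_i$ are computed successively from
$$z_i=\langle x_i^*,x\rangle+c_i+\sum_{l<i}c_{il}v_l,\qquad v_i=\sigma_i(z_i),\qquad\sigma_i\in\{\sigma,|\cdot|\}.\tag{6}$$
These mappings lie in $\mathcal C_\sigma$ and are closed under sums and compositions. They include $\sigma$ and, by Lemma 2.1(a),(b), all piecewise linear mappings. So they form $\mathcal C_\sigma$. Each is of finite type, with $X_0=\bigcap_i\ker x_i^*$. If $\sigma$ is bounded, then replacing $\sigma$ by $0$ in (6) changes each $v_i$ by a bounded amount and produces a piecewise linear mapping. By Lemma 2.3, it remains to prove (3) for each real-valued $f$ of this form.

Suppose that (3) fails. Then there are $x_j$ with
$$0<\varepsilon_j:=|f(x_j)|<\tfrac1j\min\{1,d(x_j,f^{-1}(0))\}.\tag{7}$$
Regard $\xi=(x,v)\in X\times\mathbb R^k$ as a free variable. The formulas for $z_i$ and $f$ then define continuous affine functions $\hat z_i(\xi)$ and $\hat f(\xi)$. Let $\xi_j$ consist of $x_j$ and the values $v_i$ computed from it by (6).

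Pass to a subsequence along which each $\sigma_i$ satisfies (A1) or (A2) at the points $\hat z_i(\xi_j)$. By taking the minimum over $i$, we may use common radii $r_j$. Consider the system consisting of $\hat f(\xi)=0$ and, for each $i$,
$$v_i=a_i\hat z_i(\xi)+e_{ij}\ \text{ in case (A1)},\qquad \hat z_i(\xi)=s_{ij},\ \ v_i=\sigma_i(s_{ij})\ \text{ in case (A2)}.$$
It has the form $L\xi=b_j$, where $L\in\mathcal L(X\times\mathbb R^k,\mathbb R^m)$ does not depend on $j$. Each coordinate of $b_j$ is a fixed constant plus an element of $Q(r_j)$. Since the $\sigma_i$ are Lipschitz, $\|L\xi_j-b_j\|=O(\varepsilon_j)$.

If $\lambda\in\mathbb R^m$ annihilates the range of $L$, then $\lambda\cdot b_j=O(\varepsilon_j)=o(r_j)$. Since $1\in Q(r_j)$, condition (S) gives $\lambda\cdot b_j=0$ for large $j$. Applying this to a basis of the annihilator shows that $b_j$ is in the range of $L$ for large $j$. A linear right inverse of $L$ on its finite dimensional range then gives solutions $\xi_j'=(x_j',v_j')$ with $\|\xi_j'-\xi_j\|=O(\varepsilon_j)$.

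For large $j$ we have $|\hat z_i(\xi_j')-\hat z_i(\xi_j)|\le r_j$, so $\xi_j'$ satisfies $v_i=\sigma_i(\hat z_i(\xi))$ in both cases. Hence $v_j'$ is the vector computed from $x_j'$ by (6), and $f(x_j')=0$. Thus $d(x_j,f^{-1}(0))=O(\varepsilon_j)$, contradicting (7). □

**Lemma 2.6.** *Let $D\subset(0,\infty)$ be such that $\{\tau/\tau':\tau,\tau'\in D\}$ meets each compact subset of $(0,\infty)$ in a finite set. Let $\sigma$ be Lipschitz, with $\sigma(0)=0$, and affine on each component of $\mathbb R\setminus(D\cup\{0\})$. Suppose that its slopes, and the quotients $\sigma(\tau)/\tau$ for $\tau\in D$, take finitely many values. Then $\sigma$ is adapted to a separated family.*

**Proof.** The set $D$ is locally finite in $(0,\infty)$, so we may add $1$ to it. Let $F$ be the finite set consisting of $0$, $1$, the quotients $\sigma(\tau)/\tau$, and their differences with the slopes. Put
$$Q(r)=\{c\tau:c\in F,\ \tau\in D,\ \tau\ge r\}.$$

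Suppose that a sum as in (S) is nonzero along a subsequence. Along a further subsequence it equals $\sum_i\mu_i\tau_{ij}$, where the $\mu_i$ are fixed, $\tau_{ij}\ge r_j$, and each ratio $\tau_{ij}/\tau_{lj}$ is constant or tends to $0$ or $\infty$. Merge the terms with constant ratios and discard those whose coefficient becomes zero. One remaining term dominates the others, so the sum is not $o(r_j)$. This proves (S).

Given $z_j$ and $\varepsilon_j$, put $\delta_j=d(z_j,D\cup\{0\})$. We may assume that $\delta_j/\varepsilon_j$ tends to $\infty$ or is bounded. In the first case put $r_j=\min\{1,\delta_j\}$. The component containing $z_j$ is either $(-\infty,0)$ or has an endpoint $\tau\in D$ with $\tau\ge r_j$. If $a$ is the slope there, the intercept is $0$ or $(\sigma(\tau)/\tau-a)\tau$. So (A1) holds along a subsequence.

In the second case take $\tau_j\in D\cup\{0\}$ with $|z_j-\tau_j|=O(\varepsilon_j)$. Along a subsequence, $\tau_j/\varepsilon_j$ tends to $\infty$ or is bounded. Then (A2) holds with $(s_j,r_j)=(\tau_j,\min\{1,\tau_j\})$ or $(0,1)$, respectively. □

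## 3. Main results

The proofs in [13] start from the finite dimensional reduction in Lemma 2.1(a). Our first theorem shows that, in a composition class, the implication (iv)⇒(ii) forces such a reduction.

**Theorem 3.1.** *Let $\mathcal C$ be admissible and $G\in\mathcal C(X,Y)$. Then $G$ is of finite type, and (i)–(iv) are equivalent for $G$. Moreover, there are $T_1,\dots,T_n\in\mathcal L(X,Y)$ with differences of finite rank, and a closed thin subset $E$ of a finite dimensional subspace of $Y$, such that*
$$G(x)\in\bigcup_{i=1}^n(T_ix+E)\quad\forall x\in X.\tag{8}$$
*Near each point of a dense open set, $G$ equals $T_i+e$ for some $i$ and some $e\in E$.*

**Proof.** *Step 1. For $u\in X$ and $y^*\in Y^*$, the functions $t\mapsto\langle y^*,G(x+tu)\rangle$ are Lipschitz, uniformly in $x$.*

The function
$$(x,h,t)\mapsto|h|+|t-\langle y^*,G(x+hu)-G(x)\rangle|$$
belongs to $\mathcal C$ and has zero set $X\times\{(0,0)\}$. Applying (3) where its second term vanishes gives
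$$\min\{1,|\langle y^*,G(x+hu)-G(x)\rangle|\}\le\kappa|h|.$$
This is the Lipschitz estimate for $|h|<1/\kappa$, and subdivision gives it for all $h$.

*Step 2. $G$ is locally affine on a dense open set.*

First let $\varphi\in\mathcal C(\mathbb R,\mathbb R)$ be Lipschitz. We show that it is affine on a subinterval of $(0,1)$. Let $M$ be the supremum of its difference quotients on $(0,1)$, put
$$f(t,h)=\varphi(t+h)-\varphi(t)-Mh,$$
and take $\kappa$ from (3). There is $[t,t+h]\subset(0,1)$ with $h>0$ and $|f(t,h)|<h/(2\kappa)$. If this interval is cut into equal parts, the corresponding values of $f$ are nonpositive and add up to $f(t,h)$, so one part satisfies the same inequality. We may therefore assume $[t-h,t+2h]\subset(0,1)$.

By (3), $f$ has a zero $(t',h')$ at distance less than $h/2$ from $(t,h)$. Then $h'>0$ and $[t',t'+h']\subset(0,1)$. The function $Ms-\varphi(s)$ is nondecreasing on this interval and has equal values at its ends, so it is constant there.

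Now let $W\subset X$ be an open ball, and write $p_t=(1-t)p+tq$. By Step 1 and the preceding argument, for each $(p,q,y^*)\in W\times W\times Y^*$ there are rationals $0<\alpha<\beta<1$ with
$$\big\langle y^*,G(p_\alpha)+G(p_\beta)-2G\big(\tfrac{p_\alpha+p_\beta}2\big)\big\rangle=0.$$
For fixed $\alpha,\beta$ this is a closed condition. By Baire's theorem, one pair $\alpha,\beta$ works on a nonempty open set of triples. An open set of functionals separates points, and $(p,q)\mapsto(p_\alpha,p_\beta)$ is an isomorphism of $X^2$. Hence
$$G(p)+G(q)=2G\big(\tfrac{p+q}2\big)$$
for all $(p,q)$ near some $(\bar p,\bar q)\in W^2$. For small $v,w$ this gives
$$G(\bar p+v+w)+G(\bar q)=G(\bar p+v)+G(\bar q+w).$$
Subtracting the case $v=0$ shows that $v\mapsto G(\bar p+v)-G(\bar p)$ is additive near $0$. Being continuous, it agrees near $0$ with a continuous linear operator.

*Step 3. Only finitely many linear parts occur on the balls where $G$ is affine.*

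Suppose that distinct operators $T_m$, $m\in\mathbb N$, occur on balls $B(x_m,3\rho_m)$ with $\rho_m\le1$. Baire's theorem, applied in $X$ and then in $Y^*$, gives a unit vector $u$ and a functional $y^*$ for which the numbers $a_m=\langle y^*,T_mu\rangle$ are distinct. By Step 1 they are bounded, so they have an accumulation point $a$. Put
$$f(x,h)=\langle y^*,G(x+hu)-G(x)\rangle-ah.$$
On the open ball of radius $\rho_m$ about $(x_m,\rho_m)$ we have $f(x,h)=(a_m-a)h$ and $h>0$. So (3) gives $\rho_m\le\kappa|a_m-a|\rho_m$ whenever $a_m\ne a$. This contradicts the choice of $a$.

Let $T_1,\dots,T_n$ be the linear parts that occur, and let $\Omega_i$ be the nonempty open set on which $G-T_i$ is locally constant. Let $E$ be the closure of $\bigcup_i(G-T_i)(\Omega_i)$. The sets $\overline{\Omega_i}$ cover $X$, and $(G-T_i)(\overline{\Omega_i})\subset E$. This proves (8). By Lemma 2.4 applied to the functions $y^*\circ(G-T_i)$, the set $y^*(E)$ is thin for every $y^*\in Y^*$.

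*Step 4. The differences $T_i-T_l$ have finite rank.*

Fix $m\le n$, $p\in\Omega_1$ and $q\in\Omega_m$. Suppose that $T_i-T_l$ has rank at least two. Choose $\pi\in\mathcal L(Y,\mathbb R^2)$ such that $S=\pi(T_i-T_l)$ is onto. If the segment $v+[p,q]$ meets $\overline{\Omega_i}\cap\overline{\Omega_l}$, then
$$Sv\in\pi(E-E)-S([p,q]).$$
The set $\pi(E-E)$ lies in a linear image of a closed thin subset of $\mathbb R^4$. So the right side is covered by countably many compact sets of box dimension at most one, and is meager in $\mathbb R^2$. Since $S$ is continuous and open, these $v$ form a meager subset of $X$.

Choose $v$ outside all these finitely many meager sets, and so small that $p+v\in\Omega_1$ and $q+v\in\Omega_m$. Whenever $\overline{\Omega_i}$ and $\overline{\Omega_l}$ meet on $v+[p,q]$, the operator $T_i-T_l$ has rank at most one. The segment is connected and is covered by the finitely many closed sets $\overline{\Omega_i}$. Hence a chain of such meetings joins $1$ to $m$, and $T_m-T_1$ has finite rank.

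*Step 5. $G$ is of finite type.*

Fix $x,u\in X$ and $y^*\in Y^*$. Since $y^*(E)$ is null, Step 1 and Lemma 2.1(c) give
$$\frac d{dt}\langle y^*,G(x+tu)\rangle=\langle y^*,T_iu\rangle\quad\text{for almost all }t\text{ with }x+tu\in\overline{\Omega_i}.\tag{9}$$
So $G$ is Lipschitz with constant $\max_i\|T_i\|$. Put
$$X_0=\bigcap_i\ker(T_i-T_1),\qquad Y_0=\mathbb RG(0)+\sum_i(T_i-T_1)(X).$$
If $u\in X_0$, or if $y^*$ vanishes on $Y_0$, then the derivative in (9) equals $\langle y^*,T_1u\rangle$ almost everywhere. Integration gives (2) with $T=T_1$. In particular $E\subset Y_0$, and $E$ is thin because its coordinate projections are thin. Finally, (i)–(iv) are equivalent by Lemmas 2.2 and 2.3. □

**Theorem 3.2.** *If $G$ belongs to an admissible class, then $\nu(G,\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, for every $\alpha>0$.*

**Proof.** Keep the notation of the preceding proof and fix a basis of $Y_0$. Let $g=y^*\circ(G-T_1)$ be one of the coordinates of $G-T_1$, and put $a_i=y^*\circ(T_i-T_1)$. The values $g(x)-a_i(x)$ for $x\in B_X\cap\overline{\Omega_i}$, $i\le n$, form a bounded thin set. Take an $\varepsilon$-net of this set with $\varepsilon^{-o(1)}$ points. Let $\mathcal A$ consist of the affine functions $a_i+e$ with $e$ in the net.

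We claim that for all $x,x'\in B_X$ some $\ell\in\mathcal A$ satisfies
$$\ell(x)\ge g(x)-2\varepsilon\quad\text{and}\quad\ell(x')\le g(x')+2\varepsilon.\tag{10}$$
For $t\in[0,1]$ put $x_t=(1-t)x+tx'$ and $\varphi(t)=g(x_t)-(1-t)g(x)-tg(x')$. Since $\varphi(0)=\varphi(1)=0$, the set $\{|\varphi|<\varepsilon\}$ has positive measure. Truncating $\varphi$ at $\pm\varepsilon$ shows that the integral of $\varphi'$ over this set is zero. So $\varphi'\le0$ on a subset of positive measure. By (9), there are $t$ and $i$ with
$$x_t\in\overline{\Omega_i},\qquad|\varphi(t)|<\varepsilon,\qquad a_i(x'-x)\le g(x')-g(x).$$
The function $\ell_0=g(x_t)+a_i(\cdot-x_t)$ satisfies $\ell_0(x)\ge g(x)+\varphi(t)$ and $\ell_0(x')\le g(x')+\varphi(t)$. Rounding its constant term to the net gives (10).

Following the max–min construction of [9], define
$$\tilde g(x')=\max_{x\in B_X}\ \min\{\ell(x'):\ell\in\mathcal A,\ \ell(x)\ge g(x)-2\varepsilon\}.$$
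Only finitely many different minima occur. On $B_X$, (10) gives $\tilde g\le g+2\varepsilon$, and the choice $x=x'$ gives $\tilde g\ge g-2\varepsilon$.

Treating every coordinate in this way and adding $T_1$ gives a continuous mapping within $O(\varepsilon)$ of $G$ on $B_X$. It is affine on each cell of an arrangement of $M=\varepsilon^{-o(1)}$ hyperplanes of the form $\{\ell=\ell'\}$. These hyperplanes are invariant under translation by $X_0$, so there are at most $(M+1)^{\operatorname{codim}X_0}=\varepsilon^{-o(1)}$ cells. Their closures are convex polyhedra covering $X$. □

The next theorem shows that the results of [13] extend beyond piecewise linear mappings, and that no fixed subpolynomial bound can replace the one in Theorem 3.2.

**Theorem 3.3.** *Let $\psi:(0,1)\to[1,\infty)$ satisfy $\log\psi(\varepsilon)/\log(1/\varepsilon)\to0$ as $\varepsilon\to0$. Then there is a $1$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$, supported in $[0,1]$ and not piecewise linear, with the following properties.*

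(a) *$\mathcal C_\sigma$ is admissible, and (i)–(iv) are equivalent for each of its members.*

(b) *A mapping $G\in\mathcal C_\sigma(X,Y)$ is globally metrically subregular at $y\in G(X)$ if and only if it is coercive at $y$.*

(c) *$\nu(\sigma,\varepsilon)\ge\psi(\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Proof.** *Step 1. The function.* Put
$$\theta_n=\sup_{0<\varepsilon\le2^{-n}}\frac{\log\psi(\varepsilon)}{\log(1/\varepsilon)},$$
so that $\theta_n\to0$. Choose a nondecreasing sequence $10\le\beta_m\to\infty$ that grows so slowly that $\theta_n\log\beta_{2n+2}\to0$. Let $t_0=1$ and $t_m=t_{m-1}/\beta_m$. Then
$$\sum_{l>m}t_l\le2t_{m+1}=o(t_m).\tag{11}$$

For a finite set $A$ of positive integers let $s_A=\sum_{m\in A}t_m$. For $m\ge1$ and $A\subset\{1,\dots,m-1\}$ put
$$I_{A,m}=s_A+[0,4t_m],\qquad J_{A,m}=s_A+(2t_m,4t_m).$$
The intervals $I_{A,m+1}$ and $I_{A\cup\{m\},m+1}$ are disjoint and lie in $I_{A,m}\setminus\overline{J_{A,m}}$. Hence the intervals $J_{A,m}$ have pairwise disjoint closures in $[0,1]$. None of them contains a point $s_B$, because $s_B\in I_{B\cap[1,m],\,m+1}$ for every $m$. Define
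$$U=\bigcup_{n\ge1}\ \bigcup_{A\subset\{n,\dots,2n-1\}}J_{A,2n},\qquad\sigma(t)=d(t,\mathbb R\setminus U).$$
The graph of $\sigma$ has $2^n$ tents of height $t_{2n}$ for each $n$, so $\sigma$ is not piecewise linear.

*Step 2. A separated family.* Let $Q(r)$ consist of the sums $\sum_{m=n}^{2n}c_mt_m$, where $n\ge0$, the $c_m$ are integers with $|c_m|\le4$, and $c_m=0$ whenever $t_m<r$. These sets are nested and contain $0$ and $1$.

Suppose that (S) fails, so that $w_j=\sum_i\lambda_iq_{ij}$ is nonzero and $o(r_j)$ along a subsequence. Let $n_{ij}$ be the starting index of $q_{ij}$. We may assume that for each $i$ either $n_{ij}\to\infty$ or $q_{ij}$ does not depend on $j$. The terms of the first kind tend to $0$, and so does $w_j$. Hence the terms of the second kind add up to $0$. Collecting the remaining terms gives
$$w_j=\sum_{m\ge m_j}\mu_{m,j}t_m,\qquad m_j\to\infty,\qquad\mu_{m_j,j}\ne0,$$
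where all the $\mu_{m,j}$ lie in one finite set and $t_{m_j}\ge r_j$. By (11), $|w_j|\ge\gamma t_{m_j}\ge\gamma r_j$ for some $\gamma>0$ and all large $j$. This contradiction proves (S).

*Step 3. $\sigma$ is adapted to $Q$.* Let $S$ be the set of endpoints and midpoints of the components of $U$. Given $z_j$ and $\varepsilon_j$, we may assume that $d(z_j,S)/\varepsilon_j$ tends to $\infty$ or is bounded.

In the first case put $r_j=\min\{1,d(z_j,S)\}$. If the interval $(z_j-r_j,z_j+r_j)$ misses $U$, then $\sigma=0$ on it. Otherwise it lies in one half of a component $J_{A,2n}$. Then $t_{2n}\ge r_j$, and $\sigma(t)$ equals $t-s_A-2t_{2n}$ or $-t+s_A+4t_{2n}$ there. So (A1) holds along a subsequence.

In the second case choose $w_j=s_{A_j}+c_jt_{2n_j}\in S$, where $c_j\in\{2,3,4\}$, with $|z_j-w_j|=O(\varepsilon_j)$. For large $j$ define $M_j$ by $t_{M_j+1}<\varepsilon_j\le t_{M_j}$. Along a subsequence, $t_{M_j}/\varepsilon_j$ tends to $\infty$ or is bounded. Put $N_j=M_j$ or $N_j=M_j-1$, respectively. Since $\beta_m\to\infty$, in both cases
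$$\varepsilon_j=o(t_{N_j})\quad\text{and}\quad t_{N_j+1}=O(\varepsilon_j).$$
Let $r_j=t_{N_j}$. If $2n_j\le N_j$, take $s_j=w_j$, so that $\sigma(s_j)\in\{0,t_{2n_j}\}$. Otherwise take $s_j=s_{A_j\cap[1,N_j]}$, so that $\sigma(s_j)=0$ and $|s_j-w_j|\le8t_{N_j+1}$. Thus (A2) holds.

Since $\sigma$ is bounded, Lemma 2.5 gives (a) and (b).

*Step 4. The lower bound.* Put $\delta_n=2^{-n}t_{2n}$, and let $\delta_{n+1}<\varepsilon\le\delta_n$ with $n\ge1$. Let $H$ be the union of the left halves of the $2^n$ components $J_{A,2n}$ of $U$. It has measure $2^nt_{2n}$. On each of these halves, $\sigma$ has slope $1$ and takes values in $[0,t_{2n}]$.

For an affine function $\ell$ of slope $a$, consider the set $\{t\in H:|\sigma(t)-\ell(t)|\le\varepsilon\}$. If $a\le\frac12$, it meets each half in length at most $4\varepsilon$, so its measure is at most $4t_{2n}$. If $a>\frac12$, it lies in $\ell^{-1}([-\varepsilon,t_{2n}+\varepsilon])$, whose length is also at most $4t_{2n}$. The sets coming from the pieces of an $\varepsilon$-approximation must cover $H$. Therefore
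$$\nu(\sigma,\varepsilon)\ge2^{n-2}.$$
On the other hand,
$$\log\psi(\varepsilon)\le\theta_n\log(1/\delta_{n+1})\le3(n+1)\theta_n\log\beta_{2n+2}=o(n).$$
This proves (c). □

**Remark 3.4.** Unlike the equivalence of (i)–(iv), the coercivity criterion fails in some admissible classes. Let $\sigma(t)$ be the measure of $[0,|t|]\cap\bigcup_{n\ge0}[4^n,4^n+2^n]$. For every $r$, let $Q(r)$ be the set of sums of at most three numbers $\pm2^m$ with $m\ge0$. This family is separated, by the proof of Lemma 2.6. It contains the break points of $\sigma$, the values there, and all intercepts. So (A2) holds when $z_j$ is within $O(\varepsilon_j)$ of a break point, and otherwise (A1) holds along a subsequence. Hence $\mathcal C_\sigma$ is admissible. But $\sigma$ grows like $\sqrt{|t|}$, so it is coercive at $0$ without being globally metrically subregular at $0$. □

Although the piecewise linear class can be enlarged, every enlargement excludes another one.

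**Theorem 3.5.** *Let $G:X\to Y$ be a mapping between Banach spaces that is not piecewise linear. Then there is a Lipschitz function $\sigma:\mathbb R\to\mathbb R$ such that $\mathcal C_\sigma$ is admissible, but no admissible class contains both $G$ and $\sigma$.*

**Proof.** If $G$ lies in no admissible class, take $\sigma=0$. Otherwise use the notation from the proof of Theorem 3.1.

Suppose first that $E$ is finite. By (8), $G$ is then a continuous selection of finitely many distinct continuous affine mappings $\ell_i$. For each pair $i\ne l$ choose $y^*$ with $y^*\circ(\ell_i-\ell_l)\not\equiv0$. The zero set of this function is a hyperplane or is empty. On each open cell cut out by these hyperplanes, the closed sets $\{G=\ell_i\}$ are disjoint. By connectedness, $G$ is affine on the cell, and hence on its closure. So $G$ is piecewise linear, contrary to assumption.

Thus $E$ is infinite. As it lies in a finite dimensional space, $V(f)$ is infinite for some $f=y^*\circ(G-T_i)$. This $f$ belongs to every composition class containing $G$. After replacing $f$ by $\pm f+c$, we can choose positive $v_n\in V(f)$ such that either $v_{n+1}/v_n\le10^{-n}$ for all $n$, or $v_{n+1}/v_n\ge10^n$ for all $n$.

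Let $f\equiv v_n$ on $B(x_n,\rho_n)$, where $0<\rho_n\le\min\{1,v_n/2\}$, and put $\tau_n=v_n+\rho_n/n$. The intervals $[\tau_n,3\tau_n]$ are disjoint. Define
$$\sigma(t)=d\Big(t,\ \mathbb R\setminus\bigcup_n(\tau_n,3\tau_n)\Big).$$
Lemma 2.6 applies with $D=\{\tau_n,2\tau_n,3\tau_n:n\in\mathbb N\}$, so $\mathcal C_\sigma$ is admissible by Lemma 2.5.

A composition class containing $G$ and $\sigma$ also contains the function $(x,t)\mapsto t-\sigma(t)-f(x)$. This function equals $\rho_n/n$ on $B(x_n,\rho_n)\times(\tau_n,2\tau_n)$, which contains a ball of radius $\rho_n$. So (4) fails for large $n$, and the class is not admissible. □

**Corollary 3.6.** *A mapping between Banach spaces is piecewise linear if and only if every admissible class extends to an admissible class containing it. There is no largest admissible class.*

**Proof.** Piecewise linear mappings belong to every composition class, and the converse is Theorem 3.5. A largest admissible class would contain both a function from Theorem 3.3 and the function assigned to it by Theorem 3.5, which is impossible. □

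We finish with a family of functions for which admissibility can be decided explicitly.

**Proposition 3.7.** *Let $t_n$ decrease strictly to $0$, with nonincreasing gaps $g_n=t_n-t_{n+1}$. Then $\sigma=d(\cdot,\{t_n:n\in\mathbb N\})$ belongs to an admissible class if and only if the ratios $t_{n+1}/t_n$ take only finitely many values.*

**Proof.** Suppose that there are finitely many ratios. Let $D$ consist of the points $t_n$ and $(t_n+t_{n+1})/2$. The ratios of consecutive points of $D$ form a finite subset of $(0,1)$, and $\sigma(\tau)/\tau$ takes finitely many values on $D$. So Lemmas 2.6 and 2.5 apply.

Conversely, let $\sigma$ belong to an admissible class. We have $t+\sigma(t)=t_n$ on the right half of $(t_{n+1},t_n)$, and $s-\sigma(s)=t_{n+1}$ on the left half. By Lemma 2.4, $\{t_n\}$ is thin. Since the gaps are nonincreasing, covering $\{t_m:m\ge n\}$ takes at least $t_n/(4g_n)$ balls of radius $g_n$. Thinness with $\alpha=\frac12$ therefore gives $t_n\le Cg_n$ for all $n$.

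Fix $\lambda\in[0,1]$. The function $(s,t)\mapsto s-\sigma(s)-\lambda(t+\sigma(t))$ equals $t_{n+1}-\lambda t_n$ on a ball of radius $g_n/4$. By (4), for large $n$ the ratio $t_{n+1}/t_n$ either equals $\lambda$ or differs from it by at least $1/(4C\kappa)$. So the set of ratios has no accumulation point in $[0,1]$, and it is finite. □

**Remark 3.8.** By Proposition 3.7, each of $\sigma_2=d(\cdot,\{2^{-n}\})$ and $\sigma_3=d(\cdot,\{3^{-n}\})$ generates an admissible class. The function $s+\sigma_2(s)-t-\sigma_3(t)$ equals $2^{-m}-3^{-n}\ne0$ on a ball of radius $\frac18\min\{2^{-m},3^{-n}\}$, for all $m,n\ge1$. Since $\log2/\log3$ is irrational, $2^{-m}/3^{-n}$ comes arbitrarily close to $1$. So (4) fails, and no admissible class contains both functions. □
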